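\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\al}[1]{{\footnotesize\sf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\flow}{f_{\rm low}}

\title{{\sf SOFTSWITCH}: An Objective-Function-Free Algorithm\\
for Tame Nonsmooth Equality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equality-constrained problems whose functions are locally Lipschitz and definable in an o-minimal structure, as ReLU networks are. The proposed algorithm uses sampled derivatives and no objective values. It blends a tangential and a normal direction by comparing the constraint violation with a shrinking tolerance. We prove that, almost surely, every cluster point satisfies the nonsmooth KKT conditions. This requires bounded iterates and noise, slowly varying multiplier estimates, a tolerance that shrinks slowly relative to the stepsize, and a regularity condition at the cluster points. Regularity follows from full rank, and holds at every feasible point of piecewise affine constraints with their Clarke Jacobian. Full-rank examples in two variables show that the conclusion fails for the \al{ADSWITCH} method, for subgradient descent on an exact penalty function, and for the new method if its tolerance is proportional to its stepsize. When the derivatives are bounded and the objective is bounded below, we also obtain a polynomial complexity bound for approximate KKT or infeasible critical points. Its exponent is large but depends only on the dimensions. An AdaGrad version retains the $O(1/\sqrt{k})$ rate on smooth, noiseless, full-rank problems.
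\end{abstract}

\section{Introduction}

Objective-function-free methods for constrained optimization are largely motivated by machine learning, where derivatives are sampled and function values are unreliable. The \al{ADSWITCH} algorithm of Gratton and Toint \cite{GT25} is a particularly simple example. It takes an AdaGrad step in the nullspace of the Jacobian when the constraint violation is small compared with that step, and a normal step otherwise. Its analysis rests on the Lipschitz continuity of the least-squares multipliers. A single ReLU unit in the constraints can destroy this property. Without constraints, nonsmoothness of this kind is known to be benign: stochastic subgradient methods converge to critical points of ``tame'' functions \cite{DDKL20}, even with derivatives computed by backpropagation \cite{BP21}. We ask whether a comparably simple method finds KKT points when tame equality constraints are added.

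Extensions of \al{ADSWITCH} to inequalities and to stochastic gradients are given in \cite{BGMT26,GT26}. They assume smooth functions, as do the stochastic SQP, augmented Lagrangian and quadratic penalty methods of \cite{BCRZ21,CSWX26,QP26}. The nonsmooth theory of \cite{DDKL20} covers constraints if one can project on the feasible set. It then gives criticality with respect to the Clarke normal cone. For a Lipschitz manifold this cone is a subspace \cite{Rock85}, so that, for instance, the corner of a V-shaped curve in the plane is critical for every objective. One may instead apply the unconstrained theory to the exact penalty function $f+\rho\|c\|$. The work closest to ours is that of Xiao, Ding, Hu and Toh \cite{XDHT24}, who develop single-loop Lagrangian methods for nonsmooth, possibly sampled, equality constraints. To our knowledge, their analysis also passes through the differential inclusion of an exact penalty function.

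The difficulty with this route is that the limiting inclusion averages over Jacobians and multipliers together. When multipliers of opposite signs meet different Jacobians, the difference of those Jacobians can cancel a feasible descent direction. We show that iterates do get trapped in this way. The remedy is to keep the multiplier almost constant during many consecutive steps. But the time during which it is constant shrinks to zero along with the infeasibility, so that the usual limit over fixed time intervals gives no information about it. A descent estimate that is uniform over all scales is needed.

Our contributions are the following.
\begin{enumerate}
\item We prove such an estimate for definable Lipschitz maps (Lemma~\ref{descent}). Its relative error is a power of the ratio between the stepsize (or accumulated noise) and the elapsed time. The power depends only on the dimensions, whatever the o-minimal structure.
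\item We introduce \al{SOFTSWITCH} and prove that all its cluster points are almost surely KKT points (Theorem~\ref{main}). We assume bounded iterates and noise, regular cluster points, and the conditions A2--A4 below on the parameters. One sample of the gradient, the Jacobian and the constraint value per iteration is enough.
\item If the derivatives are bounded, the objective is bounded below and constraint values are exact, we give a polynomial complexity bound that needs no constraint qualification (Theorem~\ref{complexity}).
\item With exact constraint values, an AdaGrad version has the same convergence property. It also has the $O(1/\sqrt{k})$ rate of \cite{GT25} under the assumptions of that paper (Theorems~\ref{ada} and~\ref{smooth}).
\item We show that \al{ADSWITCH} and the exact penalty approach fail on piecewise affine full-rank problems. So does \al{SOFTSWITCH} if its tolerance is any fixed multiple of its stepsize.
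\end{enumerate}

For unconstrained problems, the compensation of subgradient oscillations over long times is studied in \cite{BPR}, and estimates based on Lipschitz stratifications appear in \cite{LS25}. Methods that probe derivatives at randomized points have dimension-free complexity bounds for Lipschitz problems without constraints \cite{ZLJSJ20,CMO23} or with inequality constraints \cite{GJ23}. Our complexity exponent is much larger than theirs. Its interest is that it applies to a plain subgradient iteration.

Section~\ref{sec:algo} presents the algorithm and Section~\ref{sec:analysis} its analysis. AdaGrad stepsizes are treated in Section~\ref{sec:ada}, the counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation:} $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The letter $C$ denotes a positive constant that may change from line to line.

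\section{A soft switching algorithm}\label{sec:algo}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $F=(f,c):\R^n\to\R^{1+m}$ is locally Lipschitz. Derivatives are described by a \emph{conservative Jacobian} \cite{BP21}. This is a locally bounded map $D$ with closed graph, whose values are nonempty sets of $(1+m)\times n$ matrices, such that, along every absolutely continuous curve $z$ and for almost every $t$,
\begin{equation}\label{chain}
(F\circ z)'(t)=Az'(t)\quad\text{for all } A\in D(z(t)).
\end{equation}
Taking convex hulls preserves this property, so we assume that $D(x)$ is convex. We write $A=(g,J)$ when $g^T$ is the first row of $A$ and $J$ consists of the other rows. For $r\ge0$, let
\[
D^r(x)=\conv\bigcup_{\|y-x\|\le r}D(y).
\]
Closedness, local boundedness and convexity imply that
\begin{equation}\label{closed}
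x_i\to x,\quad r_i\to0,\quad A_i\in D^{r_i}(x_i),\quad A_i\to A
\qquad\Longrightarrow\qquad A\in D(x).
\end{equation}
We call $x$ a \emph{KKT point} with multiplier $\mu\in\R^m$ if
\begin{equation}\label{kkt}
c(x)=0\quad\text{and}\quad g+J^T\mu=0\ \text{ for some } (g,J)\in D(x).
\end{equation}
When $D$ is the Clarke Jacobian, the second condition is Clarke's multiplier rule $0\in\partial(f+\mu^Tc)(x)$ \cite[Section~6.1]{Clar83}.

\begin{center}
\framebox[\textwidth]{\parbox{0.95\textwidth}{
\medskip
{\bf Algorithm 2.1: {\sf SOFTSWITCH}}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$ and set $k=0$.
\item[Step 1: Evaluations.] Choose a stepsize $\alpha_k>0$, a tolerance $\tau_k>0$ and $\lambda_k\in\R^m$. Obtain an estimate $c_k$ of $c(x_k)$. Then draw derivative estimates $(g_k,J_k)$ at $x_k$.
\item[Step 2: Soft switch.] Set
\begin{equation}\label{dir}
\theta_k=\frac{\tau_k}{\tau_k+\|c_k\|},\qquad
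d_k=\theta_k\,(g_k+J_k^T\lambda_k)+(1-\theta_k)\,\frac{J_k^Tc_k}{\|c_k\|},
\end{equation}
where the last term is zero if $c_k=0$.
\item[Step 3: Loop.] Set $x_{k+1}=x_k-\alpha_kd_k$, replace $k$ by $k+1$ and return to Step~1.
\end{description}}}
\end{center}

\begin{itemize}
\item If $\lambda_k$ is the least-squares multiplier, the first direction in \eqref{dir} is the tangential direction of \al{ADSWITCH}. We will require $\lambda_k$ to vary slowly. The choice $\lambda_k=0$ is allowed, and then no linear system is solved.
\item The tolerance plays the role of a trust funnel \cite{GoulToin10}. Switching on such a tolerance goes back to Polyak \cite{Poly67}, and tangential and normal directions are added in landing methods \cite{AP22}. In \al{ADSWITCH} the tolerance is at most the length of one step. Here it will span an increasing number of steps.
\item With
\begin{equation}\label{weights}
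\mu_k=\lambda_k+c_k/\tau_k
\quad\text{and}\quad
w_k=\theta_k(1,\mu_k)\in\R^{1+m},
\end{equation}
we have $d_k=\theta_k(g_k+J_k^T\mu_k)$ and $\|w_k\|\le1+\|\lambda_k\|$. The step is therefore a rescaled subgradient step on the classical augmented Lagrangian, a function that is never evaluated. What is new is the analysis of this step for nonsmooth problems.
\end{itemize}

\section{Convergence and complexity analysis}\label{sec:analysis}

\subsection{Assumptions}

We fix an o-minimal structure on the real field and call its sets \emph{definable} \cite{vdD98}. A map is definable if its graph is. Examples are the semialgebraic sets and the sets that can be defined using polynomials and the exponential \cite{Wilk96}. Any set described by a first-order formula involving definable sets is definable. Beyond this, our proofs use a single result, the quasi-convex decomposition with parameters of Kurdyka and Parusi\'nski \cite[Section~1]{KP06}.

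\begin{theorem}[\cite{KP06}]\label{KP}
Let $\{Z_t\}$ be a definable family of bounded subsets of $\R^n$. There exist $N_0$ and $\kappa_0$, independent of $t$, such that each $Z_t$ is the union of at most $N_0$ pieces with the following property. Any two points $x,y$ of a piece are joined in that piece by an arc of length at most $\kappa_0\|x-y\|$.
\end{theorem}

Let $\E_k$ denote expectation conditional on everything that precedes the draw of $(g_k,J_k)$. Set
\[
A_k=\E_k[(g_k,J_k)]\quad\text{and}\quad \xi_k=d_k-A_k^Tw_k,
\]
so that $\E_k[\xi_k]=0$. We say that $\bar x$ is \emph{regular} if there exists $\sigma>0$ such that, for all $x$ near $\bar x$,
\begin{equation}\label{regular}
\|J^Tc(x)\|\ge\sigma\|c(x)\|\quad\text{for all } (g,J)\in D^{\sigma\|c(x)\|}(x).
\end{equation}
Our assumptions are the following.
\begin{description}
\item[A0:] $F$ and its conservative Jacobian $D$ are definable.
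\item[A1:] $A_k\in D(x_k)$, and $\|(g_k,J_k)\|\le\kappa(x_k)$ for a continuous function $\kappa$.
\item[A2:] The sequences $\alpha_k$ and $\tau_k$ are nonincreasing, $\sum_k\alpha_k=\infty$, $\tau_k\to0$, $\tau_k-\tau_{k+1}=o(\alpha_k)$, and
\begin{equation}\label{wide}
\tau_k/\alpha_k\to\infty .
\end{equation}
\item[A3:] The sequence $\lambda_k$ is bounded and $\|\lambda_{k+1}-\lambda_k\|=o(\alpha_k/\tau_k)$.
\item[A4:] For a fixed $p\ge1$ and a nonincreasing sequence $h_k>0$, with $h_k$ determined before $(g_k,J_k)$ is drawn, we have $\alpha_k=o(h_k)$, $h_k=o(\tau_k)$,
\[
\|c_k-c(x_k)\|=o(h_k)\quad\text{and}\quad
\sum_k(\alpha_k/h_k)^{p+1}\,\E_k\|\xi_k\|^2<\infty .
\]
\item[A5:] The iterates are bounded and all their cluster points are regular.
\end{description}

The Clarke Jacobian of a definable $F$ satisfies A0. So does the Jacobian generated by backpropagation through a definable network, and A1 then holds for minibatches drawn from a finite data set \cite{BP21}.

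The scale $h_k$ in A4 appears only in the analysis. Here are three cases in which A4 holds.
\begin{itemize}
\item Without noise, A4 follows from A2 by taking $h_k=\sqrt{\alpha_k\tau_k}$.
\item Let $\alpha_k=(k+1)^{-a}$ and $\tau_k=(k+1)^{-b}$ with $0<b<a\le1$, and let $c_k=c(x_k)$. Then A2 holds. Under A1, A3 and A5, so does A4, with the same $h_k$ and $p$ large.
\item Take $a=1/2$ and $b=1/10$, and suppose that only one unbiased, locally bounded sample of $c$ is drawn at each iterate. Let $c_k$ be the mean of the last $\lceil (k+1)^{1/3}\rceil$ samples. Its drift is $O(k^{-1/6})$. Its sampling error is almost surely $O(k^{-1/6}\sqrt{\log k})$, by Azuma's inequality and the Borel--Cantelli lemma. Hence A4 still holds, with $h_k=(k+1)^{-1/8}$ and $p=2$.
\end{itemize}

Regularity is weaker than a full-rank assumption, as we now show.

\begin{lemma}\label{regcases}
The point $\bar x$ is regular in each of the following cases.
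\begin{enumerate}
\item[(i)] $J$ has full row rank for all $(g,J)\in D(\bar x)$.
\item[(ii)] $J^Tc(\bar x)\ne0$ for all $(g,J)\in D(\bar x)$.
\item[(iii)] $c(\bar x)=0$, and there are finitely many closed convex polyhedra $Q_i$ and matrices $B_i$ such that $\{J:(g,J)\in D(x)\}=\conv\{B_i:x\in Q_i\}$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\bar x$ is not regular, \eqref{regular} fails along sequences $x_i\to\bar x$ and $\sigma_i\to0$. By \eqref{closed}, $J^Tu=0$ for some $(g,J)\in D(\bar x)$ and some cluster point $u$ of $c(x_i)/\|c(x_i)\|$. This is impossible in cases (i) and (ii).

In case (iii), take $\bar x=0$. Near $0$ we may discard the $Q_i$ that do not contain $0$ and regard the others as cones. Applying \eqref{chain} on the segment $[0,y]$ gives $c(y)=B_iy$ for $y\in Q_i$. Given $x$ near $0$, let $I$ index the cones that lie within distance $\sigma\|c(x)\|$ of $x$. By Hoffman's error bound \cite{Hoff52}, some $y\in\bigcap_{i\in I}Q_i$ satisfies $\|x-y\|\le C\sigma\|c(x)\|$.

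On the span of this intersection, the $B_i$ with $i\in I$ restrict to the same linear map $B$. Every convex combination $J$ of them thus satisfies
\[
\|J^Tc(y)\|\ge\|B^TBy\|\ge\sigma_1\|c(y)\|,
\]
where $\sigma_1>0$ is a lower bound on the nonzero singular values of the finitely many possible $B$. Hence $\|J^Tc(x)\|\ge(\sigma_1-C\sigma)\|c(x)\|$, and \eqref{regular} holds for small $\sigma$.
\end{proof}

Case (iii) covers every piecewise affine $c$ with its Clarke Jacobian, and every ReLU network differentiated with respect to its input, whatever the rank. We also record a property of Sard type.

\begin{lemma}\label{sard}
Suppose A0 holds. Then $f$ takes finitely many values on the KKT points in any ball.
\end{lemma}

\begin{proof}
These points form a bounded definable set. By Theorem~\ref{KP}, it suffices to show that $f$ is constant along each Lipschitz curve $z$ in this set. Since $c\circ z=0$, \eqref{chain} gives $Jz'=0$ for all $(g,J)\in D(z)$, almost everywhere. For the pair in \eqref{kkt}, we get $(f\circ z)'=g^Tz'=-\mu^TJz'=0$.
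\end{proof}

\subsection{Descent over many small steps}

In this subsection, $X$ is either a closed ball or $\R^n$, and $\|A\|\le\kappa_D$ for all $A\in D(x)$ and $x\in X$. By \eqref{chain}, $F$ is then Lipschitz on $X$. We first show that $F$ is almost affine on each of polynomially many classes.

\begin{lemma}\label{cover}
Suppose A0 holds. There exists $\kappa_{\rm cov}\ge1$ with the following property. For each $\delta\in(0,1]$, any finite collection of pairs $(x,A)$ with $x\in X$ and $A\in D(x)$ can be divided into at most $\kappa_{\rm cov}\delta^{-n(m+1)}$ classes so that
\begin{equation}\label{affine}
\|F(x')-F(x)-A(x'-x)\|\le\delta\|x'-x\|
\end{equation}
whenever $(x,A)$ and $(x',A')$ are in the same class.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{KP} to the definable family
\[
Z_{B,\nu,R}=\{x\in X:\ \|x\|\le R,\ {\rm dist}(B,D(x))\le\nu\}.
\]
Set $\nu=\delta/(\kappa_0+1)$, and take $R$ larger than the norms of the given points. The matrices of norm at most $\kappa_D$ have a $\nu$-net with at most $(1+2\kappa_D/\nu)^{n(m+1)}$ elements. Classify $(x,A)$ by an element $B$ of the net with $\|A-B\|\le\nu$, together with a piece of $Z_{B,\nu,R}$ containing $x$.

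Two points $x,x'$ of the same class are joined in their piece by an arc $z$ of length at most $\kappa_0\|x'-x\|$. Along it, \eqref{chain} gives $\|(F\circ z)'-Bz'\|\le\nu\|z'\|$ almost everywhere. Integrating, and then replacing $B$ by $A$, yields \eqref{affine}.
\end{proof}

A single subgradient step need not decrease a nonsmooth function. The next lemma, on which the rest of the analysis depends, estimates the decrease produced by many steps.

\begin{lemma}\label{descent}
Suppose A0 holds, let $\kappa_w>0$, and set
\[
q=\tfrac12(n+1)(n+2)\big(1+n(n+1)(m+1)\big).
\]
There exists $\kappa_{\rm des}$, depending only on $F$, $D$, $X$ and $\kappa_w$, with the following property. Let $\|w\|\le\kappa_w$ and $y_0,\dots,y_N\in X$. For $j<N$, let $B_j\in D(y_j)$ and $0<a_j\le r$, and suppose that
\begin{equation}\label{track}
\Big\|y_l-y_0+\sum_{j<l}a_jB_j^Tw\Big\|\le r\qquad(l=1,\dots,N).
\end{equation}
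Put $h=\sum_{j<N}a_j$ and $\bar B=h^{-1}\sum_{j<N}a_jB_j$. Then, for all $\omega\in(0,1]$,
\begin{equation}\label{desc}
w^T\big(F(y_N)-F(y_0)\big)\le-h\|\bar B^Tw\|^2+\kappa_{\rm des}\big(\omega h+\omega^{-q}r\big).
\end{equation}
\end{lemma}

\begin{proof}
Classify the pairs $(y_j,B_j)$ by Lemma~\ref{cover} with $\delta=\omega^{n+1}$. There are at most
\[
M=\kappa_{\rm cov}\,\omega^{-n(n+1)(m+1)}
\]
classes. Let $t_j=\sum_{i<j}a_i$. For $t\in[t_j,t_{j+1})$, put $y(t)=y_j$ and $v(t)=B_j^Tw$, and give $t$ the class of $(y_j,B_j)$. Put $y(h)=y_N$. For a nonempty interval $I=[s,t)\subseteq[0,h)$, define
\[
U(I)=\int_Iv,\qquad
\phi(I)=w^T\big(F(y(t))-F(y(s))\big),\qquad
E(I)=\phi(I)+\frac{\|U(I)\|^2}{|I|}.
\]
We have to bound $E([0,h))$. Both $U$ and $\phi$ are additive, so the Cauchy--Schwarz inequality shows that $E$ is subadditive when an interval is split. From \eqref{track} and $a_j\le r$ we obtain
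\begin{equation}\label{crude}
\|y(t)-y(s)+U(I)\|\le Cr
\quad\text{and}\quad
E(I)\le C(|I|+r).
\end{equation}
Now let $\ell\ge r$, and suppose that $s',t'\in I$ have the same class, with $s'-s\le\ell$ and $t-t'\le\ell$. Apply \eqref{affine} to $y(s')$ and $y(t')$, and use \eqref{crude} to move to the endpoints of $I$. This gives
\begin{equation}\label{ends}
|\phi(I)+v(s')^TU(I)|\le C(\delta|I|+\ell).
\end{equation}
If \eqref{ends} held for every $s'\in I$, averaging over $s'$ would bound $E(I)$. We approach this situation by induction on the approximate dimension of $v(I)$.

Let $V_i(I)$ be the largest $i$-dimensional volume of a parallelepiped with edges
\[
v(s_1)-v(s_0),\ \dots,\ v(s_i)-v(s_0),\qquad s_0,\dots,s_i\in I,
\]
with the convention $V_0(I)=1$. Call $I$ \emph{$i$-flat} if $V_i(I)<\omega^i$. No interval is $0$-flat, and every interval is $(n+1)$-flat. Set $r_0=r$ and $r_{i+1}=(M/\omega)^{i+1}r_i$. We claim that there are constants $C_i$ such that
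\begin{equation}\label{claim}
E(I)\le C_i(\omega|I|+r_i)\quad\text{for every $i$-flat interval $I$}\qquad(i=0,\dots,n+1).
\end{equation}
There is nothing to prove for $i=0$. Assume \eqref{claim} for some $i\le n$, and let $I$ be $(i+1)$-flat.

Cut $I$ into blocks of length $\ell=r_i/\omega\ge r$ and, possibly, a shorter remainder. The remainder has $E\le C\ell$ by \eqref{crude}. Each $i$-flat block has $E\le2C_i\omega\ell$ by \eqref{claim}. In every other block, choose times $s_0,\dots,s_i$ that give a volume of at least $\omega^i$. Call the list of their classes the \emph{type} of the block.

Scan the blocks from left to right. On meeting a block that is not $i$-flat, merge it with all the following blocks up to the last one of the same type, and resume the scan after that one. (The merged interval may consist of one block.) Each type starts at most one merged interval, so there are at most $M^{i+1}$ of them.

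Let $I'$ be a merged interval, and let $s_0,\dots,s_i$ be the times chosen in its first block. Consider the affine function $e(v)=\phi(I')+v^TU(I')$. The class of each $s_l$ occurs in the last block of $I'$, so \eqref{ends} gives
\[
|e(v(s_l))|\le C(\delta|I'|+\ell)\qquad(l=0,\dots,i).
\]
For $t\in I'$, write
\[
v(t)=v(s_0)+\sum_{l=1}^i\zeta_l\big(v(s_l)-v(s_0)\big)+v^\perp,
\]
with $v^\perp$ orthogonal to the edges. Since volume is base times height, $\|v^\perp\|\le V_{i+1}(I)/\omega^i<\omega$. By Cramer's rule, $|\zeta_l|\le C\omega^{-i}$. Using $\|U(I')\|\le C|I'|$ and $\delta\le\omega^{i+1}$, we conclude that
\[
|e(v(t))|\le C\omega^{-i}(\delta|I'|+\ell)+C\omega|I'|\le C(\omega|I'|+\omega^{-i}\ell).
\]
The mean of $e(v(t))$ over $I'$ is $E(I')$, which therefore satisfies the same bound.

Adding the contributions of the merged intervals, the remaining blocks and the remainder gives
\[
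E(I)\le C\big(\omega|I|+M^{i+1}\omega^{-i}\ell\big)=C(\omega|I|+r_{i+1}).
\]
This proves \eqref{claim}. Finally $r_{n+1}=(M/\omega)^{(n+1)(n+2)/2}r=C\omega^{-q}r$, so the case $i=n+1$ is \eqref{desc}.
\end{proof}

When $r\le h$, the choice $\omega=(r/h)^{1/(q+1)}$ makes the error in \eqref{desc} equal to $2\kappa_{\rm des}\,h\,(r/h)^{1/(q+1)}$. The relative error depends only on $r/h$, however small $h$ is.

\subsection{Windows of iterations}

Suppose A0 and A1 hold, and let $\calE$ be the event on which A2--A5 hold. Up to and including Theorem~\ref{main}, all statements hold almost surely on $\calE$, and constants may depend on the run. On $\calE$, the sequences $A_k$, $w_k$ and $d_k$ are bounded.

Let $k^+$ be the smallest index such that $H_k=\sum_{j=k}^{k^+-1}\alpha_j\ge h_k$. Then $H_k=h_k+o(h_k)$. We call $k,\dots,k^+$ the \emph{window} starting at $k$, and we set
\[
\bar A_k=(\bar g_k,\bar J_k)=\frac1{H_k}\sum_{j=k}^{k^+-1}\alpha_jA_j .
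\]
The set $\calK=\{0,0^+,(0^+)^+,\dots\}$ of consecutive starting indices satisfies $\sum_{k\in\calK}h_k=\infty$.

\begin{lemma}\label{window}
There exists $R>0$ such that, as $k\to\infty$ and uniformly for $k\le j\le k^+$,
\begin{equation}\label{slow}
\|x_j-x_k\|\le Rh_k,\qquad \tau_k-\tau_j=o(h_k),\qquad \|\lambda_j-\lambda_k\|=o(h_k/\tau_k).
\end{equation}
Moreover, $\bar A_k\in D^{Rh_k}(x_k)$ and
\begin{equation}\label{wdesc}
w_k^T\big(F(x_{k^+})-F(x_k)\big)\le-h_k\|\bar A_k^Tw_k\|^2+o(h_k).
\end{equation}
\end{lemma}

\begin{proof}
The estimates \eqref{slow} follow by summation from the bound on $d_j$, A2 and A3. The inclusion for $\bar A_k$ follows from the first of them. By A4 we also have $\|c_j-c_k\|=O(h_k)$. Thus the normalized vector $(\tau_j,c_j)/(\tau_j+\|c_j\|)$ varies by $O(h_k/\tau_k)$ over the window, and $w_j-w_k=o(1)$.

To control the noise, set $\gamma_k=\min[1,\alpha_k/h_k]$, $e_0=0$ and $e_{k+1}=(1-\gamma_k)e_k+\gamma_k\xi_k$. A second-order expansion of $\|\cdot\|^{2p}$, followed by Young's inequality, gives
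\[
\begin{aligned}
\E_k\|e_{k+1}\|^{2p}
&\le(1-\gamma_k)\|e_k\|^{2p}+C\,\E_k\big[\gamma_k^2\|e_k\|^{2p-2}\|\xi_k\|^2+\gamma_k^{2p}\|\xi_k\|^{2p}\big]\\
&\le(1-\tfrac12\gamma_k)\|e_k\|^{2p}+C\gamma_k^{p+1}\E_k\|\xi_k\|^{2p}.
\end{aligned}
\]
Since $\|\xi_k\|\le2\kappa(x_k)\|w_k\|$, the last term is summable on $\calE$ by A4. The Robbins--Siegmund theorem \cite{RS71} shows that $\|e_k\|$ converges and that $\sum_k\gamma_k\|e_k\|^{2p}<\infty$. As $\sum_k\gamma_k=\infty$, we get $e_k\to0$.

For large $j$ we have $\alpha_j\xi_j=h_j(e_{j+1}-e_j)+\alpha_je_j$. Summation by parts and the monotonicity of $h_j$ yield
\[
\max_{l\le k^+}\Big\|\sum_{j=k}^{l-1}\alpha_j\xi_j\Big\|\le(2h_k+H_k)\sup_{j\ge k}\|e_j\|=o(h_k).
\]
Because $d_j=A_j^Tw_k+A_j^T(w_j-w_k)+\xi_j$, the window satisfies the hypotheses of Lemma~\ref{descent} with $w=w_k$, $h=H_k$ and $r=o(h_k)$. This gives \eqref{wdesc}.
\end{proof}

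\subsection{Normal progress}

When the violation is large compared with $\tau_k$, the normal direction dominates and reduces it.

\begin{lemma}\label{funnel}
We have $\|c(x_k)\|=O(\tau_k)$. In particular, $\mu_k$ is bounded and $\theta_k$ is bounded away from zero.
\end{lemma}

\begin{proof}
By A5 and the compactness of the set of cluster points, \eqref{regular} holds at $x_k$ for all large $k$ with a single $\sigma>0$. Let $L\ge2$, and consider large $k$ such that $\|c(x_k)\|\ge L\tau_k$. Then $\theta_k\le1/L$. With $u_k=c(x_k)/\|c(x_k)\|$, it follows that
\[
\|w_k-(0,u_k)\|\le C/L+o(1),
\]
where $C$ does not depend on $L$. Since $Rh_k\le\sigma\|c(x_k)\|$ for large $k$, we also have $\|\bar J_k^Tu_k\|\ge\sigma$. Writing $\Delta c=c(x_{k^+})-c(x_k)=O(h_k)$ and using \eqref{wdesc}, we obtain
\[
\|c(x_{k^+})\|-\|c(x_k)\|
\le u_k^T\Delta c+\frac{\|\Delta c\|^2}{2\|c(x_k)\|}
\le-h_k\big(\sigma^2-C/L-o(1)\big).
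\]
Fix $L$ so that $C/L\le\sigma^2/2$, and set $v_k=\|c(x_k)\|-2L\tau_k$. By \eqref{slow}, for all large $k$,
\[
v_{k^+}\le v_k-\tfrac14\sigma^2h_k\quad\text{if }\|c(x_k)\|\ge L\tau_k,
\qquad\quad
v_{k^+}\le-L\tau_k+O(h_k)<0\quad\text{otherwise}.
\]
Since $\sum_{k\in\calK}h_k=\infty$, $v_k$ eventually becomes negative along $\calK$, and it then stays negative. The estimates \eqref{slow} extend the bound to the indices inside each window.
\end{proof}

\subsection{Tangential progress}

We now use the Lyapunov function
\[
\psi_k=f(x_k)+\lambda_k^Tc(x_k)+\frac{\|c(x_k)\|^2}{2\tau_k},
\]
which satisfies $\psi_k=f(x_k)+O(\tau_k)$ by Lemma~\ref{funnel}.

\begin{lemma}\label{lyap}
As $k\to\infty$,
\[
\psi_{k^+}-\psi_k\le-\theta_kh_k\|\bar g_k+\bar J_k^T\mu_k\|^2+o(h_k).
\]
\end{lemma}

\begin{proof}
With $\Delta c$ as above, direct expansion gives
\[
\begin{aligned}
\psi_{k^+}-\psi_k={}&(1,\mu_k)^T\big(F(x_{k^+})-F(x_k)\big)
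+\frac{2(c(x_k)-c_k)^T\Delta c+\|\Delta c\|^2}{2\tau_k}\\
&+(\lambda_{k^+}-\lambda_k)^Tc(x_{k^+})
+\frac{\tau_k-\tau_{k^+}}{2\tau_k\tau_{k^+}}\,\|c(x_{k^+})\|^2 .
\end{aligned}
\]
The second term is $O(h_k^2/\tau_k)=o(h_k)$. The third and fourth are $o(h_k)$ by \eqref{slow} and Lemma~\ref{funnel}. To bound the first, divide \eqref{wdesc} by $\theta_k$.
\end{proof}

Note that the Jacobians of a window are averaged here against one and the same multiplier $\mu_k$. This is what produces \eqref{kkt} in the limit.

\subsection{Combined convergence}

\begin{theorem}\label{main}
Suppose A0 and A1 hold. Almost surely on the event where A2--A5 hold,
\begin{enumerate}
\item[(i)] $\|c(x_k)\|=O(\tau_k)$;
\item[(ii)] $f(x_k)$ converges;
\item[(iii)] every cluster point of $\{x_k\}$ is a KKT point of \eqref{problem}, with a multiplier that is a cluster point of $\{\mu_k\}$.
\end{enumerate}
\end{theorem}

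\begin{proof}
Part (i) is Lemma~\ref{funnel}. For the rest we adapt the level-crossing argument of \cite{BHS05,DDKL20}. Let $\Omega$ and $\Lambda$ be the sets of cluster points of $x_k$ and $\mu_k$. Both are compact, and $c=0$ on $\Omega$. Let $\Omega_0$ be the closed set of points of $\Omega$ that are KKT points with a multiplier in $\Lambda$.

If $Y$ is a closed set disjoint from $\Omega_0$, there exists $\varepsilon>0$ such that
\begin{equation}\label{strict}
\psi_{k^+}\le\psi_k-\varepsilon h_k\quad\text{for all large $k$ with } x_k\in Y.
\end{equation}
Otherwise, by Lemmas~\ref{funnel} and~\ref{lyap}, $\bar g_k+\bar J_k^T\mu_k$ would tend to zero along a subsequence with $x_k\in Y$. Taking limits of $x_k$, $\mu_k$ and $\bar A_k$ and using \eqref{closed} would then give a point of $Y\cap\Omega_0$.

Suppose that the bounded sequence $\{\psi_k\}_{k\in\calK}$ does not converge. By Lemma~\ref{sard}, there is an interval $[a,b]$ with $a<b$ that lies strictly between its lower and upper limits and does not meet $f(\Omega_0)$. For infinitely many $k\in\calK$, we have $\psi_k\le(a+b)/2<\psi_{k^+}$. Both $\psi_{k^+}-\psi_k$ and $\psi_k-f(x_k)$ tend to zero, so $f(x_k)\in[a,b]$ when such a $k$ is large. This contradicts \eqref{strict} for $Y=f^{-1}([a,b])$. Hence $\psi_k$ converges along $\calK$, and (ii) follows from \eqref{slow}.

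Finally, suppose that $x_*\in\Omega\setminus\Omega_0$. Let $Y$ be a closed ball of centre $x_*$ and radius $2\varrho>0$ that is disjoint from $\Omega_0$. By \eqref{slow}, $\|x_k-x_*\|\le\varrho$ for infinitely many $k\in\calK$. From such an index, follow consecutive windows until the sum of their scales $h_j$ first exceeds $\varrho/R$. All these windows start in $Y$. By \eqref{strict}, $\psi$ decreases over them by at least $\varepsilon\varrho/R$. This happens at arbitrarily late indices, which contradicts the convergence of $\psi_k$ along $\calK$. Thus $\Omega=\Omega_0$.
\end{proof}

For piecewise affine constraints as in Lemma~\ref{regcases}(iii), no constraint qualification remains. Under A0--A4, almost every bounded run either has an infeasible cluster point at which $J^Tc=0$ for some $(g,J)$ in $D$, or has only KKT cluster points.

\subsection{Complexity}

Lemma~\ref{descent} also gives a finite-time bound, which needs neither regularity nor bounded iterates. Define
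\[
\chi_\epsilon(x)=\min\big\{\|g+J^Tc(x)/\epsilon\|:\ (g,J)\in D^{\epsilon^2}(x)\big\}.
\]
If $D$ is bounded and $\chi_\epsilon(x)=O(\epsilon)$, then one pair $(g,J)$ satisfies both $\|g+J^T\mu\|=O(\epsilon)$, with $\mu=c(x)/\epsilon$, and $\|J^Tc(x)\|=O(\epsilon)$. Thus $x$ is an approximate KKT point or an approximate infeasible critical point. These are nonsmooth analogues of the first two stopping tests used in \cite[Section~4]{GT25}.

\begin{theorem}\label{complexity}
Suppose A0 and A1 hold, $f\ge\flow$, and $c_k=c(x_k)$. Suppose also that the elements of $D$ and the estimates $(g_k,J_k)$ are bounded on $\R^n$ by $\kappa_D\ge1$. Let $1/\epsilon\ge\kappa_D$ be an integer, and set
\[
\lambda_k=0,\qquad\tau_k=\epsilon,\qquad\alpha_k=\epsilon^{12q+13},\qquad N=\epsilon^{-(12q+17)}.
\]
Then, for a constant $C$ independent of $\epsilon$,
\[
\frac1N\sum_{k<N}\E\,\chi_\epsilon(x_k)\le C\epsilon .
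\]
If \eqref{regular} holds on $\R^n$ with a single $\sigma$, the same bound holds for the mean of $\E\|c(x_k)\|$.
\end{theorem}

\begin{proof}
Let $s=4(q+1)$, so that the stepsize is $\alpha=\epsilon^{3s+1}$. Divide the iterations into windows of $K=\epsilon^{-2s}$ steps. Each window has duration $h=K\alpha=\epsilon^{s+1}$, and the total duration is $N\alpha=\epsilon^{-4}$.

In the window starting at $k$, we have $\|w_k\|\le1$ and $\|w_j-w_k\|\le Ch/\epsilon$. By Doob's inequality, Lemma~\ref{descent} applies with a random $r$ whose $L^2$ norm is at most
\[
C(\alpha\sqrt K+h^2/\epsilon)=2Ch\epsilon^s.
\]
With $\omega=\epsilon^4$, the error term $z_k$ in \eqref{desc} has $L^2$ norm at most $Ch\epsilon^4$.

Put
\[
W_k=\big(1+\epsilon(f(x_k)-\flow)+\tfrac12\|c_k\|^2\big)^{1/2}
\quad\text{and}\quad
G_k=\|\epsilon\bar g_k+\bar J_k^Tc_k\|.
\]
Since $(\epsilon,c_k)=(\epsilon+\|c_k\|)w_k$, inequality \eqref{desc} gives
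\[
W_{k+K}^2-W_k^2\le-\frac{hG_k^2}{\epsilon+\|c_k\|}+(\epsilon+\|c_k\|)z_k+Ch^2 .
\]
Using $\epsilon+\|c_k\|\le2W_k$ and the concavity of the square root, we deduce that
\[
W_{k+K}-W_k\le-\frac{hG_k^2}{4W_k^2}+z_k+Ch^2 .
\]
Let $S$ be the sum of $z_k+Ch^2$ over all windows. Its $L^2$ norm is at most $C$. Telescoping gives first $W_k\le W_0+S$, and then $\sum hG_k^2\le4(W_0+S)^3$. The mean of $G_k$ over the windows is thus at most $2\epsilon^2(W_0+S)^{3/2}$, whose expectation is at most $C\epsilon^2$.

Each window has diameter at most $\kappa_Dh\le\epsilon^2$. Hence $\chi_\epsilon(x_j)\le(G_k+Ch)/\epsilon$ for each of its iterates, which proves the first claim. Under \eqref{regular}, either $\sigma\|c(x)\|<\epsilon^2$ or $\sigma\|c(x)\|\le\epsilon(\chi_\epsilon(x)+\kappa_D)$. The second claim follows.
\end{proof}

\section{AdaGrad stepsizes}\label{sec:ada}

The parameters can be chosen adaptively, as in AdaGrad-norm \cite{WWB19} and \al{ADSWITCH}. In this section $c_k=c(x_k)$. Given $\eta,\varsigma\in(0,1]$, set $\Gamma_0=\varsigma$, $\lambda_0=0$ and
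\begin{equation}\label{adagrad}
\alpha_k=\eta\,\Gamma_k^{-1/2},\qquad
\tau_k=\Gamma_k^{-1/4},\qquad
\Gamma_{k+1}=\Gamma_k+\|d_k\|^2+(1-\theta_k)^2 .
\end{equation}
At each iteration, choose a target $\widehat\lambda_k$, for instance zero or a least-squares multiplier, and let
\begin{equation}\label{limiter}
\lambda_{k+1}=\mathop{\rm argmin}\big\{\|\lambda-\widehat\lambda_k\|:\ \|\lambda-\lambda_k\|\le\Gamma_k^{-3/8}\big\}.
\end{equation}
For large $\Gamma_k$, this radius is much smaller than $\alpha_k/\tau_k$, as A3 requires. It is also much larger than $\alpha_k$, which lets $\lambda_k$ follow a Lipschitz target.

\begin{theorem}\label{ada}
Suppose A0 and A1 hold and \eqref{adagrad}--\eqref{limiter} are used. Almost surely on the event where A5 holds and the targets are bounded, $f(x_k)$ converges and every cluster point of $\{x_k\}$ is a KKT point.
\end{theorem}

\begin{proof}
On this event, $\lambda_k$, $d_k$ and $\Gamma_{k+1}-\Gamma_k$ are bounded. Hence $\sum_k\alpha_k=\infty$ and $\sum_k\Gamma_k^{-2}\|d_k\|^2<\infty$. The bound $\|d_k\|\le\kappa(x_k)\|w_k\|$ is known before the draw. The conditional Borel--Cantelli lemma for bounded nonnegative terms therefore gives
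\begin{equation}\label{condsum}
\sum_k\Gamma_k^{-2}\,\E_k\|d_k\|^2<\infty .
\end{equation}

If $\Gamma_k\to\infty$, then $\tau_k-\tau_{k+1}=O(\Gamma_k^{-5/4})$ and $\alpha_k/\tau_k=\eta\Gamma_k^{-1/4}$, so A2 and A3 hold. Since $\E_k\|\xi_k\|^2\le\E_k\|d_k\|^2$, \eqref{condsum} gives A4 with $h_k=\Gamma_k^{-3/8}$ and $p=15$. Theorem~\ref{main} applies.

If $\Gamma_k$ is bounded, then $\theta_k\to1$, and so $c(x_k)\to0$. By \eqref{condsum}, $A_k^Tw_k\to0$. Every cluster point is then a KKT point by \eqref{closed}. The steps tend to zero, so the set of cluster points is connected, and $f$ is constant on it by Lemma~\ref{sard}.
\end{proof}

On smooth problems, the same algorithm has the rate of \al{ADSWITCH}. When the Jacobian $J(x)$ has full rank, let
\[
\widehat\lambda(x)=-\big(J(x)J(x)^T\big)^{-1}J(x)\nabla f(x)
\quad\text{and}\quad
g_{T,k}=\nabla f(x_k)+J(x_k)^T\widehat\lambda(x_k).
\]

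\begin{theorem}\label{smooth}
Suppose that $f\ge\flow$, that $\nabla f$ and $J$ are bounded and Lipschitz on $\R^n$, and that $J$ has full row rank with smallest singular value at least $\sigma_0>0$ everywhere. Use exact derivatives and \eqref{adagrad}--\eqref{limiter} with $\widehat\lambda_k=\widehat\lambda(x_k)$. Then
\[
\frac1{k+1}\sum_{j=0}^k\big(\|g_{T,j}\|+\|c_j\|\big)\le\frac{C}{\sqrt{k+1}},
\]
where $C$ depends only on the constants in these assumptions and on $\eta$, $\varsigma$, $f(x_0)-\flow$ and $\|c_0\|$.
\end{theorem}

\begin{proof}
All constants below depend only on the quantities just listed. Put
\[
\pi_k=1-\theta_k,\qquad \Delta_k=\Gamma_{k+1}-\Gamma_k,\qquad b_k=\lambda_k-\widehat\lambda(x_k).
\]
The map $\widehat\lambda$ is bounded and Lipschitz. Thus $b_k$, $d_k$ and $\Delta_k$ are bounded, and
\begin{equation}\label{split}
d_k=\theta_kg_{T,k}+J_k^T\Big(\theta_kb_k+\frac{c_k}{\tau_k+\|c_k\|}\Big),\qquad J_kg_{T,k}=0 .
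\end{equation}
We show that $\Gamma_k\le C$. Call iteration $k$ \emph{late} if $\Gamma_k$ exceeds a constant threshold, which we raise finitely many times. We may assume that late iterations exist.

\emph{Multipliers.} By \eqref{limiter},
\[
\|b_{k+1}\|\le\max\big[0,\|b_k\|-\Gamma_k^{-3/8}\big]+C\alpha_k\|d_k\|.
\]
At late iterations the last term is at most $\frac12\Gamma_{k+1}^{-3/8}$. So the inequality $\|b_k\|\le\Gamma_k^{-3/8}$ persists once it holds. Until then, $\|b_k\|$ decreases at each step by at least $\frac12\Gamma_k^{-3/8}\ge(\Gamma_{k+1}^{5/8}-\Gamma_k^{5/8})/C$. Since $b_k$ is bounded, we may raise the threshold so that, at late iterations,
\begin{equation}\label{lock}
\|b_k\|\le C\alpha_k\|d_{k-1}\| .
\end{equation}

\emph{Violation.} At late iterations $\alpha_k\|J_k\|^2\le\tau_k$, so \eqref{split} and \eqref{lock} give
\[
\|c_{k+1}\|\le\|c_k\|-\sigma_0^2\alpha_k\pi_k+C\alpha_k^2 .
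\]
If $\|c_k\|\ge\tau_0$, then $\pi_k\ge\frac12$ and $\Delta_k\ge\frac14$. Such an iteration decreases $\|c_k\|$ when it is late, and at most $C$ such iterations are not late. No iteration increases $\|c_k\|$ by more than $C$. Hence $\|c_k\|\le C$ for all $k$, and
\begin{equation}\label{cpi}
\tau_k\pi_k\le\|c_k\|\le C\pi_k .
\end{equation}

\emph{Telescoping sum.} As in \cite{GT25}, consider $L_k=f(x_k)+\widehat\lambda(x_k)^Tc_k$. Taylor expansions and \eqref{split} give, for every $k$,
\[
\begin{aligned}
L_{k+1}-L_k&\le-\alpha_k\theta_k\|g_{T,k}\|^2+C\alpha_k\|d_k\|\|c_k\|+C\alpha_k^2\|d_k\|^2,\\
\tfrac12\|c_{k+1}\|^2-\tfrac12\|c_k\|^2&\le-\sigma_0^2\alpha_k\pi_k\|c_k\|+C\alpha_k\|c_k\|\|b_k\|+C\alpha_k^2\|d_k\|^2 .
\end{aligned}
\]
The first line and \eqref{cpi} imply $L_{k+1}-L_k\le C\Delta_k$. Hence $L_k\le\flow+C$ at the first late iteration.

Next, $\|d_k\|\le\theta_k\|g_{T,k}\|+C\pi_k+C\|b_k\|$. By Young's inequality and \eqref{cpi}, the cross term in the first line is at most
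\[
\alpha_k\big(\tfrac12\theta_k\|g_{T,k}\|^2+C\pi_k\|c_k\|+C\|c_k\|\|b_k\|\big).
\]
At late iterations, \eqref{lock} and \eqref{cpi} also give
\[
\|c_k\|\|b_k\|\le C\alpha_k(\Delta_k+\Delta_{k-1}),\qquad
\tau_k\Delta_k\le C\big(\theta_k\|g_{T,k}\|^2+\pi_k\|c_k\|+\alpha_k^2\Delta_{k-1}\big).
\]
For a large enough constant $\rho$, Fletcher's function \cite{Flet70} $\Phi_k=L_k+\frac\rho2\|c_k\|^2$ therefore satisfies
\[
\Phi_{k+1}-\Phi_k\le-\alpha_k\tau_k\Delta_k/C+C\alpha_k^2(\Delta_k+\Delta_{k-1}).
\]
Raise the threshold to make $\alpha_k/\tau_k$ small, and sum over the late iterations. Since $\alpha_k\le\alpha_{k-1}$ and $\Phi_k\ge\flow-C$, we obtain $\sum\Gamma_k^{-3/4}\Delta_k\le C$. But $\Gamma_k^{-3/4}\Delta_k\ge4(\Gamma_{k+1}^{1/4}-\Gamma_k^{1/4})$, so $\Gamma_k\le C$.

It follows that $\tau_k$ and $\theta_k$ are bounded away from zero. By \eqref{split}, $\theta_k\|g_{T,k}\|\le\|d_k\|$. With \eqref{cpi}, this yields $\sum_k(\|g_{T,k}\|^2+\|c_k\|^2)\le C\sum_k\Delta_k\le C$. The Cauchy--Schwarz inequality completes the proof.
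\end{proof}

\section{Counterexamples}\label{sec:examples}

In this section $x=(y,z)\in\R^2$, the functions are piecewise affine, $D$ is the Clarke Jacobian, and there is no noise. Every Jacobian has full rank, so every point is regular.

We begin with \al{ADSWITCH}, whose parameters are $\beta,\eta,\varsigma\in(0,1]$. Let $g_T$ be the projected gradient, and let $\Gamma$ be the sum of $\|g_T\|^2$ over the previous tangential iterations. With $\alpha=\eta(\varsigma+\Gamma+\|g_T\|^2)^{-1/2}$, the method takes the step $-\alpha g_T$ if $\|c\|\le\beta\alpha\|g_T\|$. Otherwise it takes a normal step, for which we use the Newton step $-J^T(JJ^T)^{-1}c$.

\begin{proposition}\label{ex1}
Let $f=3y+z$ and $c=3z-6|y|$. For all $\beta,\eta,\varsigma\in(0,1]$, there is a nonempty open set of starting points from which \al{ADSWITCH} converges to the origin, which is not a KKT point.
\end{proposition}

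\begin{proof}
The Jacobians at the origin are $3(t,1)$ with $|t|\le2$, and none is parallel to $\nabla f=(3,1)$. So the origin is not a KKT point.

We have $g_T=(1,2)$ for $y>0$ and $g_T=\frac15(1,-2)$ for $y<0$. Put $a_j=\eta(\varsigma+5j)^{-1/2}$. After $j\ge1$ tangential steps, all taken at $y>0$, the switching thresholds for $y>0$ and $y<0$ satisfy
\[
T_+=\sqrt5\,\beta a_{j+1}\quad\text{and}\quad T_-\le\beta a_j/\sqrt5<\tfrac35T_+ .
\]
On the rays $R_\pm=\{r(\pm1,-2):r>0\}$ we have $|c|=12r$. The Newton step maps each ray to the other and multiplies $r$ by $\frac35$. Starting from $R_+$, the switching test is therefore first passed on $R_+$, at a point where $r\le a/5$ with $a=a_{j+1}$.

The tangential step then leads to $(r-a,-2r-2a)$. There $y<0$ and $|c|=12a$, so the test fails. The Newton step returns to $(r+\frac35a)(1,-2)\in R_+$. This cycle repeats forever, and $x_k\to0$ because $a_j\to0$.

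The cycle is entered from every $x_0$ near $\frac12a_1(1,2)$. Indeed, the first step is tangential and ends near $\frac12a_1(-1,-2)$, and the second is a Newton step onto $R_+$. Every normal step has length less than $|c|$ and multiplies $|c|$ by at most $\frac45$, so it meets the requirements of \cite{GT25}.
\end{proof}

The other two failures occur for the problem
\begin{equation}\label{ex}
f=|y+1|,\qquad c=z-\tfrac14\big(|y+z|-|y-z|\big).
\end{equation}
Here $\partial c/\partial z\in[\frac12,\frac32]$, the feasible set is the line $z=0$, and the only KKT point is the solution $(-1,0)$. In the double cone $Q=\{|y|<|z|\}$ we have $|c|=|z|-\frac12y$. Outside its closure, $\partial c/\partial y=0$.

\begin{proposition}\label{ex2}
Apply the subgradient method to $f+\rho|c|$ for problem \eqref{ex}, with any $\rho\ge14$ and stepsizes $\alpha_k\to0$ such that $\alpha_k\le2\alpha_{k+1}$. For almost every $x_0$ with $y_0\ge0$, we have $\liminf_ky_k\ge0$. In particular, no cluster point is a KKT point.
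\end{proposition}

\begin{proof}
Each iteration is a piecewise translation. Hence, for almost every $x_0$, the iterates avoid the lines of nondifferentiability. We always have $y_{k+1}\ge y_k-\alpha_k$ and $|z_{k+1}-z_k|\ge7\alpha_k$. If $x_k\in Q$, then $y_{k+1}\ge y_k+6\alpha_k$.

Suppose that $y_{k-1}\ge0>y_k$, so that $|y_k|\le2\alpha_k$. If $x_k\in Q$, then $y_{k+1}>0$. Otherwise $|z_k|\le2\alpha_k$, which gives $|z_{k+1}|\ge5\alpha_k$ and $|y_{k+1}|\le3\alpha_k$. Then $x_{k+1}\in Q$ and $y_{k+2}\ge-3\alpha_k+6\alpha_{k+1}\ge0$. Every excursion to $y<0$ thus lasts at most two iterations and has depth at most $3\alpha_k$.
\end{proof}

Finally, no fixed ratio between tolerance and stepsize, however large, can replace \eqref{wide}.

\begin{proposition}\label{ex3}
Let $\beta>0$, and multiply $f$ and $c$ in \eqref{ex} by $s=\sqrt{6\beta}$. Run \al{SOFTSWITCH} with $\lambda_k=0$, $\alpha_k=(k+k_0)^{-1/2}$ and $\tau_k=\beta\alpha_k$. If $k_0$ is large enough, then $x_k\to0$ for a nonempty open set of starting points.
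\end{proposition}

\begin{proof}
Let $(Y_k,Z_k)=(y_k,|z_k|)/(s\alpha_k)$. For $k_0$ large and $(Y_k,Z_k)$ near $(0,\frac13)$, the iteration reads
\[
(Y_{k+1},Z_{k+1})=\frac{\alpha_k}{\alpha_{k+1}}\,T(Y_k,Z_k),
\]
where
\[
T(Y,Z)=\big(Y-1+\tfrac32P,\ P-Z\big),\qquad P=\frac{6Z-3Y}{1+6Z-3Y}.
\]
The point $(0,\frac13)$ is fixed by $T$. The derivative of $T$ there is
\[
\begin{pmatrix}1/2&1\\-1/3&-1/3\end{pmatrix},
\]
whose eigenvalues have modulus $1/\sqrt6$. In a suitable norm, $T$ therefore maps a small closed ball around this point into its interior. For $k_0$ large, the factors $\alpha_k/\alpha_{k+1}$ are so close to one that the ball is invariant under the iteration. From any starting point whose scaled coordinates lie in the ball, $x_k=O(\alpha_k)$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

Tame nonsmooth equality constraints can be handled by a single-loop method that uses no objective values and no projection. For bounded runs with regular cluster points, \al{SOFTSWITCH} converges to KKT points under A0--A4. Its AdaGrad version keeps the $O(1/\sqrt k)$ rate on smooth, noiseless, full-rank problems. The main departure from \al{ADSWITCH} is that the feasibility tolerance becomes large compared with the stepsize, and Proposition~\ref{ex3} shows that this condition cannot be dropped.

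Several questions are left open. The exponent in Theorem~\ref{complexity} grows like $mn^4$, which is far too large to guide the choice of parameters, and we do not know whether it must depend on the dimension. We have not proved convergence of the whole sequence of iterates, nor treated momentum or coordinatewise stepsizes. This paper reports no numerical experiments, and the practical performance of the method remains to be assessed.

\end{document}
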